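# Robust PCA in High Dimension: A Proof by Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the finite-sample guarantee of Feng, Xu and Yan (2012) for their deterministic high-dimensional robust PCA algorithm. The leading term of the guarantee has a margin that does not shrink with the sample size, so no rate of convergence is needed. It suffices to couple the empirical signal distribution with the true one to a fixed accuracy. The triangle inequality then controls all directions and trimming levels at once. The only outside results used are Hoeffding's inequality and the standard bound on the norm of a Gaussian matrix. The proof also shows that two of the three error terms can be deleted for large samples.

## 1. Introduction

This paper concerns principal component analysis (PCA) when the dimension is comparable to the sample size and a constant fraction of the observations is arbitrary. The DHR-PCA algorithm of Feng et al. (2012) addresses this problem by repeated weighted PCA. After each round it lowers the weights of points with large projections, and at the end it returns the candidate with the largest trimmed variance. Their main theorem bounds from below the fraction of the signal that this candidate captures.

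The existing proof imports three uniform estimates from Xu et al. (2010), each with an explicit bound. They concern trimmed sums of order statistics of the signal, the covariance of the signal, and the noise. The errors, together with the cross terms between signal and noise, are then carried through the analysis of the algorithm. Two observations remove most of this work.

First, **a fixed accuracy is enough**. The theorem has a free parameter $\kappa$. Counting the weight that the authentic points lose, and not the number of points removed, gives a leading term strictly larger than the one claimed. The difference pays for a small constant sampling error.

Second, **a constant sampling error can be treated as additional noise**. We couple a uniformly chosen sample signal with an exact draw from the signal distribution, so that the two are close in $L^2$. The square root of a trimmed variance is 1-Lipschitz in $L^2$. Every trimmed variance of the authentic data is therefore close to its population value.

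Thus both uniform estimates on the signal are replaced by counting points in finitely many fixed cubes and bounding one scalar average. There is no concentration of order statistics or of the signal covariance, no net or VC argument over signal directions, and no cross term.

## 2. Related Work

The closest work is Feng et al. (2012) and its randomized predecessor, Xu et al. (2010). We keep their outline: some round produces a good candidate, and selection by trimmed variance loses little. Yang and Xu (2015) extend this line of work to other PCA-like algorithms.

The weight comparison in Section 4.2 is the idea of Feng et al., written as the invariant now standard for filtering algorithms (Steinhardt et al., 2018; Dong et al., 2019; Jambulapati et al., 2020). We claim no credit for it or for the larger leading term it gives, a version of which we believe already appears in Yang and Xu. Jambulapati et al. analyze a different filter, for one principal component of sub-Gaussian data with a small fraction of outliers. Their result does not contain the theorem considered here.

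Bartl and Mendelson (2022) use Wasserstein distances to control the order statistics of all one-dimensional marginals. Nietert et al. (2024) and Pittas and Pensia (2024) study robust estimation when outliers are combined with Wasserstein perturbations of the data. Coupling by matching mass within cells is classical; see Dudley (1969) and Fournier and Guillin (2015). Wasserstein rates are in general much slower than the nearly $n^{-1/2}$ term in the theorem. Our contribution is to notice that the margin makes the rate irrelevant, so that the crudest coupling proves the theorem.

## 3. The Algorithm

We recall the model and the algorithm, and then state the guarantees.

### 3.1. Problem Setup

The observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^m$ consist of $t\ge n/2$ authentic points and $n-t=\lambda n$ outliers. The outliers are arbitrary and may depend on the authentic points. The authentic points are
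$$\mathbf z_i=A\mathbf x_i+\mathbf n_i,\qquad i=1,\dots,t,$$
where $A\in\mathbb R^{m\times d}$ is nonzero, $d\le m$, and all the $\mathbf x_i\sim\mu$ and $\mathbf n_i\sim\mathcal N(0,I_m)$ are independent. The law $\mu$ is absolutely continuous and spherically symmetric, with covariance $I_d$. For some $K,c>0$ it satisfies $\mu\{\|\mathbf x\|\ge u\}\le Ke^{-cu}$ for all $u\ge0$.

A *frame* is an $m\times d$ matrix $W$ with orthonormal columns $\mathbf w_1,\dots,\mathbf w_d$. Its expressed variance is
$$\mathrm{EV}(W)=\frac1H\sum_{j=1}^d\|A^T\mathbf w_j\|^2,\qquad H=\operatorname{trace}(AA^T).$$
Fix a frame $\bar W$ whose span contains the range of $A$, so that $\mathrm{EV}(\bar W)=1$.

Let $\bar\mu$ be the one-dimensional marginal of $\mu$. The tail weight function is
$$\mathcal V(r)=\int_{-c_r}^{c_r}x^2\,\bar\mu(dx),\qquad\text{where }\bar\mu([-c_r,c_r])=r.$$
It is continuous and strictly increasing on $[0,1]$, with $\mathcal V(0)=0$ and $\mathcal V(1)=1$. As in Xu et al., $\mathcal V(r)=0$ for $r<0$.

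The algorithm has an integer parameter $1\le\hat t\le t$. We abbreviate
$$p=\frac{\hat t}{t},\qquad \rho=\frac{\lambda}{1-\lambda}=\frac{n-t}{t},\qquad \tau=\max(m/n,1).$$

### 3.2. DHR-PCA and Its Guarantees

The robust variance estimator of a frame is
$$R(W)=\frac1n\sum_{j=1}^d\sum_{i=1}^{\hat t}|\mathbf w_j^T\mathbf y|^2_{(i)},$$
where the subscript $(i)$ selects the $i$th smallest value.

**Algorithm 1** (DHR-PCA; Feng et al., 2012). Start with weights $\alpha_1=\dots=\alpha_n=1$. In rounds $s=1,2,\dots$, while $\hat\Sigma=\frac1n\sum_i\alpha_i\mathbf y_i\mathbf y_i^T$ is nonzero:

1. Let the candidate $W_s$ consist of $d$ leading orthonormal eigenvectors of $\hat\Sigma$.
2. Put $v_i=\|W_s^T\mathbf y_i\|^2$ and $\eta=1/\max\{v_i:\alpha_i>0\}$.
3. Subtract $\eta\alpha_iv_i$ from each $\alpha_i$.

Return a candidate $W^*$ that maximizes $R$. Ties may be broken arbitrarily throughout.

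Every round sets a new weight to zero. The weights therefore converge within $n$ rounds, and they stop changing exactly when $\hat\Sigma=0$. The next statement is the main theorem of Feng et al., with an explicit $c_0$.

**Theorem 1** (Finite Sample Performance). *Fix $\kappa>0$ and put $c_0=12$. There are constants $C$ and $n_0$, depending only on $\hat t/t,\lambda,d,\mu,\kappa$, with the following property. Let $n\ge2$ and $\gamma\in(0,1)$ satisfy $n/\log^4n\ge\log^6(1/\gamma)$. If $n<n_0$, assume also that $\gamma\le1/2$. Then, with probability at least $1-\gamma$,*
$$
\begin{aligned}
\mathrm{EV}(W^*)\ \ge\ &\frac{\mathcal V\!\left(1-\frac{\rho(1+\kappa)}{\kappa}\right)}{1+\kappa}\cdot\frac{\mathcal V(p-\rho)}{\mathcal V(p)}-\frac{8\sqrt{c_0\tau d}}{\mathcal V(p)}\,H^{-1/2}\\
&-\frac{2c_0\tau}{\mathcal V(p)}\,H^{-1}-C\,\frac{\log^2n\,\log^3(1/\gamma)}{\sqrt n}.
\end{aligned}\tag{1}
$$
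*For $n\ge n_0$, the two terms on the second line can be omitted.*

The original statement does not exclude the degenerate case of bounded $n$ and $\gamma\to1$, but it is false there. Take $n=t=\hat t=2$, $d=3$, $m=6$, $\kappa=1/4$ and $A^TA=hI_3$. A unit vector orthogonal to both observations and to the range of $A$ is an admissible third eigenvector in every round. With that choice $\mathrm{EV}(W^*)\le2/3$, while the right side of (1) tends to $4/5$ as $h\to\infty$ and $\gamma\to1$. The number $1/2$ in our proviso can be replaced by any fixed $\gamma_0<1$, with $C$ then depending on $\gamma_0$.

The same proof gives the asymptotic guarantee, with a leading term at least as large as that of (1).

**Theorem 2** (Asymptotic Performance). *Fix $d,\mu,p$. Let $n,H\to\infty$ with $\tau$ bounded and $\limsup\rho\le\rho^*$. For all $\kappa,\zeta>0$, with probability tending to one,*
$$\mathrm{EV}(W^*)\ge\frac{\mathcal V(1-\rho^*/\kappa)}{1+\kappa}\cdot\frac{\mathcal V(p-\rho^*)}{\mathcal V(p)}-\zeta.$$

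## 4. Proof of Theorem 1

Let $N$ be the $m\times t$ matrix with columns $\mathbf n_i$. We use two standard facts, valid for every $u>0$.

* The mean of $t$ independent variables in $[0,b]$ deviates from its expectation by more than $u$, on a specified side, with probability at most $e^{-2tu^2/b^2}$ (Hoeffding, 1963).
* The operator norm of $N$ satisfies $\Pr(\|N\|>\sqrt m+\sqrt t+u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

### 4.1. Validity of the Trimmed Variance

Below, $\mathbb E$ and $L^2$ refer to an auxiliary random pair $(I,\mathbf x)$, with the data held fixed.

**Condition 1** (with accuracy $\epsilon$). *We have $\|N\|^2\le12\tau t$, and there is a random pair $(I,\mathbf x)$, with $I$ uniform on $\{1,\dots,t\}$ and $\mathbf x\sim\mu$, such that $\mathbb E\|\mathbf x_I-\mathbf x\|^2\le\epsilon^2$.*

**Theorem 3.** *For every $\epsilon>0$ there is $n_0=n_0(\epsilon,d,\mu)\ge3$ such that, for $n\ge n_0$, Condition 1 holds with probability at least $1-\exp(-n^{1/6})$.*

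*Proof.* Put $\beta=\epsilon^2/15$. Choose $B>0$ so that $g(\mathbf x)=\max(\|\mathbf x\|^2-B,0)$ satisfies $\int g\,d\mu\le\beta$. Then choose disjoint cubes $Q_1,\dots,Q_L$ of diameter at most $\sqrt\beta$ and total $\mu$-mass at least $1-\beta/B$. These choices do not depend on $n$.

Let $\hat\mu$ be the empirical law of $\mathbf x_1,\dots,\mathbf x_t$. Consider the inequalities
$$\|N\|\le\sqrt m+2\sqrt t,\qquad \hat\mu(Q_l)\ge\mu(Q_l)-\frac{\beta}{LB}\ \ (l\le L),\qquad \int g\,d\hat\mu\le2\beta.\tag{2}$$
Apply the Gaussian bound to $N$, and Hoeffding's inequality to each $\mathbf 1_{Q_l}$ and to $\min(g,n^{2/5})$. This last function agrees with $g$ on the sample unless some $\|\mathbf x_i\|>n^{1/5}$. Since $t\ge n/2$, the probability that (2) fails is at most
$$e^{-n/4}+Le^{-n\beta^2/(LB)^2}+e^{-\beta^2n^{1/5}}+nKe^{-cn^{1/5}},$$
which is below $\exp(-n^{1/6})$ for large $n$.

Assume (2). Then $\|N\|^2/t\le(\sqrt{2\tau}+2)^2\le12\tau$. For each $l$, with probability $\min(\mu(Q_l),\hat\mu(Q_l))$, draw $\mathbf x$ and $\mathbf x'$ from $\mu$ and $\hat\mu$ conditioned on $Q_l$. On the remaining event $D$, which has probability at most $2\beta/B$, draw them from the normalized unused parts of $\mu$ and $\hat\mu$. Then $\mathbf x\sim\mu$ and $\mathbf x'\sim\hat\mu$, so we may write $\mathbf x'=\mathbf x_I$ with $I$ uniform.

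Off $D$ we have $\|\mathbf x'-\mathbf x\|^2\le\beta$. On $D$ we use
$$\|\mathbf x'-\mathbf x\|^2\le2\|\mathbf x\|^2+2\|\mathbf x'\|^2\le4B+2g(\mathbf x)+2g(\mathbf x').$$
Hence $\mathbb E\|\mathbf x'-\mathbf x\|^2\le\beta+8\beta+2\beta+4\beta=\epsilon^2$. ∎

From now on, fix data satisfying Condition 1 and put
$$\delta=\epsilon+\sqrt{12\tau d/H}.$$
For a square-integrable random vector $\xi\in\mathbb R^d$ and $r\in[0,1]$, define
$$[\xi]_r=\inf\Big(\sum_{j=1}^d\mathbb E\,a_j\xi_j^2\Big)^{1/2},$$
where the infimum is over random variables $a_j\in[0,1]$ with $\mathbb Ea_j\ge r$.

The best $a_j$ keeps the smallest values of $\xi_j^2$; this is the familiar bathtub principle. Indeed, suppose an event $S$ has probability $r$, and $\xi_j^2\le\theta$ on $S$ while $\xi_j^2\ge\theta$ off $S$, for some $\theta\ge0$. Taking expectations in $(a_j-\mathbf 1_S)(\xi_j^2-\theta)\ge0$ shows that $\mathbf 1_S$ is optimal. For $r=1$ the only choice is $a_j=1$.

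In particular, the quantity $T_r(W)=[W^T\mathbf z_I]_r/\sqrt H$ satisfies
$$T_{k/t}(W)^2=\frac1{tH}\sum_{j=1}^d\sum_{i=1}^k|\mathbf w_j^T\mathbf z|_{(i)}^2,\qquad k=0,\dots,t.\tag{3}$$

**Theorem 4.** *Under Condition 1, every frame $W$ and every $r\in[0,1]$ satisfy*
$$\Big|T_r(W)-\sqrt{\mathcal V(r)\,\mathrm{EV}(W)}\Big|\le\delta.$$

*Proof.* By spherical symmetry, $\mathbf w_j^TA\mathbf x$ is $\|A^T\mathbf w_j\|$ times a variable with law $\bar\mu$. The bathtub principle gives $[W^TA\mathbf x]_r^2=\mathcal V(r)H\,\mathrm{EV}(W)$.

The map $[\,\cdot\,]_r$ is an infimum of seminorms bounded by the $L^2$ norm, so it is 1-Lipschitz in $L^2$. Finally,
$$\|W^T\mathbf z_I-W^TA\mathbf x\|_{L^2}\le\|A\|\,\|\mathbf x_I-\mathbf x\|_{L^2}+\frac{\|W^TN\|_F}{\sqrt t}\le\epsilon\sqrt H+\sqrt{12\tau d}=\delta\sqrt H.\qquad∎$$

### 4.2. A Good Candidate in Finitely Many Steps

Fix $\kappa>0$ with $q=1-\rho/\kappa>0$. Call round $s$ *good* if
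$$(1+\kappa)\,T_1(W_s)^2\ge T_q(\bar W)^2,$$
and *bad* otherwise.

**Theorem 5.** *Some round $s\le1+\lambda n(1+\kappa)/\kappa$ is good.*

*Proof.* We may assume $T_q(\bar W)>0$, since otherwise the first round is good. We show that, as long as all completed rounds are bad,

> the authentic points have lost at most $1/\kappa$ times as much weight as the outliers.

This is true at the start. Whenever it holds, the authentic points have lost at most $\lambda n/\kappa=\rho t/\kappa$, so their average weight is at least $q$. By the definition of $T_q$,
$$\sum_{i=1}^n\alpha_i\|\bar W^T\mathbf y_i\|^2\ge tH\,T_q(\bar W)^2>0.$$
Thus $\hat\Sigma\ne0$ and another round $s$ takes place. Since PCA maximizes the weighted variance over frames, $\sum_i\alpha_iv_i\ge tH\,T_q(\bar W)^2$ as well.

The authentic points contribute at most $tH\,T_1(W_s)^2$ to $\sum_i\alpha_iv_i$. In a bad round this is less than a fraction $1/(1+\kappa)$ of the sum. Weight is removed in proportion to $\alpha_iv_i$, so the invariant persists.

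Under the invariant, the total weight lost is at most $\lambda n(1+1/\kappa)$. After $s$ rounds at least $s$ weights have fallen from one to zero. Hence the initial run of bad rounds has length at most $\lambda n(1+1/\kappa)$, and a good round follows it. ∎

### 4.3. Bounds on the Expressed Variance

**Theorem 6.** *Under Condition 1, for every $\kappa>0$,*
$$\mathcal V(p)\,\mathrm{EV}(W^*)\ge F(\kappa)-8\delta,\qquad\text{where }F(\kappa)=\frac{\mathcal V(p-\rho)\,\mathcal V(1-\rho/\kappa)}{1+\kappa}.$$

*Proof.* We may assume $F(\kappa)>0$, so that $p>\rho$ and $q=1-\rho/\kappa>0$. Let $s$ be a good round. Theorem 4, applied to $W_s$ and to $\bar W$, gives
$$\sqrt{\mathrm{EV}(W_s)}\ge T_1(W_s)-\delta\ge\frac{T_q(\bar W)}{\sqrt{1+\kappa}}-\delta\ge\sqrt{\frac{\mathcal V(q)}{1+\kappa}}-2\delta.\tag{4}$$

In any direction, adding the outliers can only lower the sum of the $\hat t$ smallest squared projections. Also, at least $\hat t-\lambda n=(p-\rho)t$ terms of that sum are authentic. By (3), every frame therefore satisfies
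$$T_{p-\rho}(W)^2\le\frac{n}{tH}R(W)\le T_p(W)^2.$$
Since $R(W^*)\ge R(W_s)$, we get $T_p(W^*)\ge T_{p-\rho}(W_s)$. Theorem 4 and (4) now give
$$\sqrt{\mathcal V(p)\,\mathrm{EV}(W^*)}\ge\sqrt{\mathcal V(p-\rho)\,\mathrm{EV}(W_s)}-2\delta\ge\sqrt{F(\kappa)}-4\delta.$$
The claim follows because squaring is increasing and 2-Lipschitz on $[0,1]$. ∎

**Proof of Theorem 1.** The leading term of (1) is $M/\mathcal V(p)$, where
$$M=\frac{\mathcal V(p-\rho)\,\mathcal V\big(1-\rho(1+\kappa)/\kappa\big)}{1+\kappa}.$$
If $M=0$ there is nothing to prove. Otherwise put $\kappa'=\kappa/(1+\kappa)$. Then
$$F(\kappa')=\frac{1+\kappa}{1+\kappa'}\,M>M.$$
This is the margin. Set $\epsilon=(F(\kappa')-M)/8$, which depends only on $p,\lambda,\mu,\kappa$, and take $n_0$ from Theorem 3.

Suppose $n\ge n_0$. Since $\log n\ge1$, the hypothesis on $\gamma$ gives $\exp(-n^{1/6})\le\gamma$. So Condition 1 holds with probability at least $1-\gamma$, and Theorem 6 at $\kappa'$ yields
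$$\mathcal V(p)\,\mathrm{EV}(W^*)\ge F(\kappa')-8\epsilon-8\sqrt{12\tau d/H}=M-8\sqrt{c_0\tau d/H}.$$
This is (1) without its last two terms.

Suppose instead that $2\le n<n_0$ and $\gamma\le1/2$. With $C=\sqrt{n_0}/\log^52$, the last term subtracted in (1) is at least one. The leading term is at most one, so (1) holds trivially. ∎

**Proof of Theorem 2.** Apply Theorems 3 and 6 with $\epsilon=\zeta\mathcal V(p)/16$. Then use $\tau d/H\to0$ and the monotonicity and continuity of $\mathcal V$. ∎

**Remark.** Theorem 1 also holds if the loop is stopped at any time after $\lfloor1+\lambda n(1+\kappa)/\kappa\rfloor$ rounds. If $\lambda>0$ and $M>0$, strict monotonicity of $\mathcal V$ already gives $F(\kappa)>M$, so we may use $\kappa$ in place of $\kappa'$. If $\lambda=0$, the first round is good for every value of the parameter.

## 5. Conclusions

The guarantee for DHR-PCA follows from one coupling, one Lipschitz estimate and a count of lost weight. The sampling error is absorbed by the margin in the leading term, and the light tails of $\mu$ serve only to bound the failure probability. Like the original theorem, ours leaves the dependence of the constants on $d,\mu,\kappa,\lambda$ and $\hat t/t$ unspecified. The partition into cubes can make $n_0$ exponentially large in $d$ or worse, so a signal dimension that grows with $n$ would call for finer tools.

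## References

Bartl, D. and Mendelson, S. Structure preservation via the Wasserstein distance. arXiv:2209.07058, 2022.

Davidson, K.R. and Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

Dong, Y., Hopkins, S.B., and Li, J. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *NeurIPS*, 2019.

Dudley, R.M. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 1969.

Feng, J., Xu, H., and Yan, S. Robust PCA in high-dimension: A deterministic approach. In *ICML*, 2012. arXiv:1206.4628.

Fournier, N. and Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 2015.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

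Jambulapati, A., Li, J., and Tian, K. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. arXiv:2006.06980, 2020.

Nietert, S., Goldfeld, Z., and Shafiee, S. Robust distribution learning with local and global adversarial corruptions. arXiv:2406.06509, 2024.

Pittas, T. and Pensia, A. Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230, 2024.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Xu, H., Caramanis, C., and Mannor, S. Principal component analysis with contaminated data: The high dimensional case. In *COLT*, 2010. arXiv:1002.4658.

Yang, W. and Xu, H. A unified framework for outlier-robust PCA-like algorithms. In *ICML*, PMLR 37:484–493, 2015.
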